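# ON THE MINIMUM OF THE SUM OF A QUADRATIC AND A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

The sum of a quadratic form and a real-valued convex function is studied on a polyhedral convex set. If the form is copositive on the recession cone, the infimum is shown to equal the infimum over one translated cone on which the form is affine. Copositivity is automatic when the convex function is sublinear and the sum is bounded below. We derive a necessary and sufficient condition for attainment on all polyhedral subsets, and correct and extend a theorem of Parida and Sen. When the convex function is sublinear and semialgebraic, the sum attains its finite infima on all polyhedra if and only if it does so on all half-lines.

## 1. INTRODUCTION

Frank and Wolfe [7] proved that a finite infimum of a quadratic function over a polyhedron is a minimum, and Eaves [6] determined when the infimum is finite. Attainment persists for cubic objectives [1], for convex polynomial programs [3], under one convex quadratic constraint [14], and on the sum of a compact set and a polyhedral cone [10, 15]. Abstract sufficient conditions are found in Perold [17], Auslender and Teboulle [2] and Bertsekas and Tseng [4], and criteria for semialgebraic problems in [11]. Recently Lee, Li and Pham [12] admitted one convex polynomial constraint, which covers the sum of a quadratic function and a convex polynomial. Their Lemma 3.1 also allows an added continuous term that grows faster than quadratically in some of the variables and is independent of the others.

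Our subject is the function

$$F(x)=\tfrac12x^TDx+h(x)$$

on a nonempty polyhedron $X=\{x\in R^n:Ax\le b\}$, where $D$ is symmetric and $h:R^n\to R$ is convex. For sublinear $h$, Theorem 1 of Parida and Sen [16] asserts that a finite infimum is attained whenever

$$At\le0,\quad t^TDt=0,\quad h(t)\le0\quad\Rightarrow\quad h(t)+h(-t)=0.\tag{1}$$

This assertion is false as stated. Take $F(x)=-x_1x_2+\|x\|$ and $X=\{x\in R^2:x_2=1\}$. Condition (1) holds, since $h(t)\le0$ forces $t=0$. On $X$, however, $F=(x_1^2+1)^{1/2}-x_1$ has the unattained infimum $0$. The example also contradicts parts (ii) and (iii) of their Corollary 1. Their Lemma 1 obtains $h(t)\le0$ by discarding a quadratic term that may be negative.

We determine how attainment can fail.

(a) Let $D$ be copositive on the recession cone of $X$. For every convex $h:R^n\to R$, the problem reduces to a convex problem on a single translated cone. A finite infimum can be lost only along an affine set on which the quadratic part is affine (Theorem 1). Copositivity is necessary and sufficient for this to hold for all $h$.

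(b) For sublinear $h$, no assumption on $D$ is needed when $F$ is bounded below. We give a valid replacement for (1), which allows $h(t)+h(-t)>0$ (Theorem 2). Its Corollary 3 extends Lemma 3.1 of [12].

(c) Suppose that $h$ is sublinear, and that $h$ is semialgebraic or $D$ is positive semidefinite. Then attainment of finite infima on all polyhedra is equivalent to their attainment on all half-lines (Theorem 3).

Examples show that the reduction in (a) fails for cubic objectives and for nonpolyhedral sets, and that (c) fails for general sublinear $h$. We end with an application to complementarity.

## 2. MAIN RESULTS

Put $q(x)=\frac12x^TDx$ and $K=\{t:At\le0\}$. The matrix $D$ is *copositive* on $K$ if $k^TDk\ge0$ for all $k\in K$. In that case, expanding $q(t+\varepsilon k)\ge0$ for small $\varepsilon>0$ gives

$$k^TDt\ge0\quad\text{whenever }k,t\in K,\ t^TDt=0.\tag{2}$$

Call a convex cone $Z$ *null* if $y^TDz=0$ for all $y,z\in Z$. Its linear span is then null too. A translate of a null subspace is a *null flat*. On a null flat $q$ is affine, so $F$ is convex.

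Following Kummer [10] and Martínez-Legaz, Noll and Sosa [15], we shall minimize first over a cone and then over a compact set. Our first lemma is akin to the error bounds of Luo and Pang [13]. The removal of generators in its proof also occurs in [15].

**Lemma 1**—Let $D$ be copositive on $K$. There are polyhedral null cones $Z_1,\dots,Z_N\subset K$ and $\gamma>0$ such that every $k\in K$ can be written as

$$k=z+w,\qquad z\in Z_j\text{ for some }j,\qquad w\in K,\qquad k^TDk\ge\gamma\|w\|^2.\tag{3}$$

PROOF : Write $K=\{Vy:y\in R^d,\ y\ge0\}$. Call $J\subset\{1,\dots,d\}$ *singular* if some nonzero $y^J\ge0$ supported in $J$ satisfies $q(Vy^J)=0$. Fix one $y^J$ for each singular $J$, and let $\Gamma$ be the finite set of vectors $Vy^J$. By compactness, there is $\gamma_1>0$ such that $2q(Vy)\ge\gamma_1\|Vy\|^2$ for every $y\ge0$ whose support is not singular.

Let $k=Vy$ with $y\ge0$. If the support $J$ of $y$ is singular, subtract from $y$ the largest multiple of $y^J$ that keeps it nonnegative. The support shrinks, so repeating this step leads to

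$$k=u+\sum_{t\in\Gamma}\lambda_tt,\qquad\lambda_t\ge0,\quad u\in K,\quad u^TDu\ge\gamma_1\|u\|^2.$$

By (2),

$$k^TDk\ge\gamma_1\|u\|^2+\sum_{s,t\in\Gamma}\lambda_s\lambda_t\,s^TDt,\tag{4}$$

and every term on the right is nonnegative.

Let $\gamma_2$ be the least positive number among the $s^TDt$ with $s,t\in\Gamma$, or $1$ if there is none. Put $\Gamma'=\{t\in\Gamma:\gamma_2\lambda_t^2>k^TDk\}$. If $s,t\in\Gamma'$ and $s^TDt>0$, then (4) gives $k^TDk\ge\gamma_2\lambda_s\lambda_t>k^TDk$, which is absurd. Hence $\Gamma'$ generates a null cone.

Set $z=\sum_{t\in\Gamma'}\lambda_tt$ and $w=k-z$. Then $w\in K$ and

$$\|w\|\le\Big(\gamma_1^{-1/2}+\gamma_2^{-1/2}\sum_{t\in\Gamma}\|t\|\Big)(k^TDk)^{1/2}.$$

Thus the null cones generated by subsets of $\Gamma$, including $\{0\}$, have the required property.

**Lemma 2**—Let $Z$ be a convex cone containing $0$, let $U$ be a polytope, and put

$$\psi(x,u)=\inf_{z\in Z}\{h(x+z)+u^Tz\}.$$

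Suppose that for each $u\in U$ there is an $x$ with $\psi(x,u)>-\infty$. Then $\psi$ is lower semicontinuous on $R^n\times U$, and for some $L\ge0$,

$$-L(1+\|x\|)\le\psi(x,u)\le h(x)\quad\text{on }R^n\times U.\tag{5}$$

PROOF : The function $\psi(\cdot,u)$ is convex and at most $h$. It is finite at one point, hence everywhere [18, Theorem 7.2], and so it has an affine minorant. This gives (5) at the vertices of $U$. Since $\psi(x,\cdot)$ is concave, (5) holds on all of $U$.

By (5) and [18, Theorem 10.6], the convex functions $\psi(\cdot,u)$, $u\in U$, have a common Lipschitz constant on each bounded set. It therefore suffices to prove lower semicontinuity in $u$ for fixed $x$. This is the theorem of Gale, Klee and Rockafellar [8], whose argument is short. Let $u^i\to u$ in $U$ and $0<\theta<1$. As $U$ is a polytope, $u+(u^i-u)/\theta\in U$ for large $i$. Concavity then gives

$$\psi(x,u^i)\ge(1-\theta)\psi(x,u)-\theta L(1+\|x\|).$$

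Let $i\to\infty$ and then $\theta\to0$.

The function $r$ in the next lemma is needed only for Corollary 3.

**Lemma 3**—Let $D$ be copositive on $K$. Let $r:R^n\to R$ be lower semicontinuous and bounded below, with $r(x+t)=r(x)$ whenever $t\in K$ and $t^TDt=0$. Then, for some $p\in X$ and some cone $Z_j$ of Lemma 1,

$$\inf_X\,(F+r)=\inf_{p+Z_j}(F+r).$$

PROOF : Let $\psi_j$ be the function of Lemma 2 for $Z=Z_j$. For $p\in X$ we have $p+Z_j\subset X$, and

$$m_j(p):=\inf_{p+Z_j}(F+r)=q(p)+r(p)+\psi_j(p,Dp).\tag{6}$$

If some $m_j(p)$ is $-\infty$, we are done. Otherwise Lemma 2 applies to each $\psi_j$ with $U=DP$, for any polytope $P\subset X$.

Write $X=P+K$ with $P$ a polytope. Let $x=p+k$ with $p\in P$ and $k\in K$, and split $k=z+w$ as in (3). Then

$$\begin{aligned}F(x)&=q(p)+p^TDw+\tfrac12k^TDk+\{h(p+w+z)+p^TDz\}\\&\ge q(p)+p^TDw+\tfrac12\gamma\|w\|^2+\psi_j(p+w,Dp).\end{aligned}$$

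By (5), there is a constant $L'$ independent of $x$ such that

$$F(x)+r(x)\ge\tfrac12\gamma\|w\|^2-L'(1+\|w\|).$$

Fix $x^0\in X$. For all $x\in X$ with $(F+r)(x)\le(F+r)(x^0)$, the vectors $w$ are therefore uniformly bounded. So the points $p+w$ lie in a polytope $P'$, the intersection of $X$ with a large cube. Each such $x$ lies in $P'+Z_j$ for some $j$, whence

$$\inf_X\,(F+r)=\min_j\,\inf_{p\in P'}m_j(p).$$

By (6) and Lemma 2 with $U=DP'$, each $m_j$ is lower semicontinuous on the compact set $P'$. It attains its minimum there, and the lemma follows.

We now adapt Klee's notion [9] of an asymptote. A null flat $M$ is an *asymptote of $F$ in $X$* if $F$ has no minimum on $M$ and some nonempty level set $\{x\in M:F(x)\le\alpha\}$ is contained in $X$.

**Theorem 1**—Let $h:R^n\to R$ be convex, let $D$ be copositive on $K$, and put $f^*=\inf_XF$.

(i) There are $p\in X$ and a polyhedral null cone $Z\subset K$ such that $f^*=\inf_{p+Z}F$. The cone can be taken from a finite list depending only on $A$ and $D$.

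(ii) If $f^*$ is finite and not attained, then $F$ has an asymptote $M$ in $X$ with $\inf_MF=f^*$.

(iii) If $f^*$ is finite, then $F$ attains its infimum on every nonempty polyhedral subset of $X$ if and only if it has no asymptote in $X$.

Conversely, if $D$ is not copositive on $K$, there is a convex $h:R^n\to R$ for which (i), (ii) and (iii) all fail.

PROOF : Part (i) is Lemma 3 with $r=0$.

For (ii), choose among the faces of $p+Z$ on which $F$ has infimum $f^*$ a face $G$ of least dimension. Its affine hull $M$ is a null flat. The relative boundary of $G$ is a finite, possibly empty, union of smaller faces. Hence there is $\alpha>f^*$ such that $F>\alpha$ on that boundary. The convex set $\{x\in M:F(x)\le\alpha\}$ meets $G$ and misses its relative boundary, so it lies in $G$. Thus $\inf_MF=f^*$, and a minimal point on $M$ would be one on $X$. So $M$ is an asymptote.

For (iii), note that a polyhedral subset of $X$ has its recession cone in $K$. If $F$ has no minimum on that subset, (ii) gives an asymptote in it, and hence in $X$. Conversely, if $M$ is an asymptote in $X$, then $F$ has no minimum on the polyhedron $M\cap X$.

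Finally, let $t\in K$ with $\|t\|=1$ and $t^TDt<0$. Put $\Pi=I-tt^T$ and fix $x^0\in X$. For large $\rho>0$ the matrix $\rho\Pi-D$ is positive semidefinite. Therefore

$$F(x)=\exp(-t^Tx)+\tfrac12\rho\|\Pi(x-x^0)\|^2$$

equals $q+h$ with $h$ convex. This $F$ is positive and tends to $0$ along $x^0+\lambda t$. No null subspace contains $t$, so $F$ is coercive on every null flat and has a positive minimum there. Hence all three statements fail.

**Corollary 1**—Let $D$ be copositive on $K$, and let $h$ be the maximum of finitely many convex polynomials $h_i$. If $F$ is bounded below on $X$, it has a minimum there.

PROOF : By Theorem 1(i), it suffices to minimize the affine function $q(p)+p^TDz+\tau$ subject to $z\in Z$ and $h_i(p+z)\le\tau$ for all $i$. A convex polynomial bounded below on a nonempty set given by finitely many convex polynomial inequalities attains its infimum there [3, Theorem 3].

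Copositivity cannot be omitted here. The function $\max\{x_1^2,|x_1x_2-1|\}$ is $-\|x\|^2$ plus a maximum of three convex quadratics, and its infimum $0$ on $R^2$ is not attained.

*From now on $h$ is sublinear.* For $\lambda\ge0$ we then have

$$F(x+\lambda t)\le F(x)+\lambda\{x^TDt+h(t)\}+\tfrac12\lambda^2t^TDt.\tag{7}$$

The next corollary extends the criterion of Eaves [6]. It shows that Theorem 1 applies whenever $F$ is bounded below.

**Corollary 2**—$F$ is bounded below on $X$ if and only if $D$ is copositive on $K$ and $x^TDt+h(t)\ge0$ for all $x\in X$ and all $t\in K$ with $t^TDt=0$.

PROOF : Necessity follows from (7). For sufficiency, take $p$ and $Z$ from Theorem 1(i). For $z\in Z$,

$$F(p+z)\ge q(p)+p^TDz+h(z)-h(-p)\ge q(p)-h(-p).$$

For fixed $y$ and $t$, the function $h(y+\lambda t)-\lambda h(t)$ of $\lambda\ge0$ is nonincreasing and at least $-h(-y)$. Its limit $h_t(y)$ is the directional derivative of $h$ at $t$. It is sublinear in $y$ and satisfies

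$$h_t\le h,\qquad h_t(y+\mu t)=h_t(y)+\mu h(t)\quad(\mu\in R).\tag{8}$$

Let $E(t)$ be the set of $y$ for which the limit is reached at a finite $\lambda$. Equivalently, $y\in E(t)$ when $h(t+\varepsilon y)$ is affine in $\varepsilon$ on some interval $[0,\delta]$ with $\delta>0$. A related local notion is the diff-max property of [5].

The set $E(t)$ is closed under positive multiples. It equals $R^n$ if $h(t)+h(-t)=0$. It also equals $R^n$ if $h$ is *polyhedral near $t$*, that is, a maximum of finitely many linear functions in a neighbourhood of $t$.

Call $(x,t)$ a *critical pair* if

$$x\in X,\qquad t\in K,\qquad t^TDt=0,\qquad x^TDt+h(t)=0.$$

**Theorem 2**—Let $h$ be sublinear and $F$ bounded below on $X$. Suppose that every critical pair $(x,t)$ satisfies

$$x\in E(t),\quad\text{and}\quad s\in E(t)\text{ for all }s\in K\text{ with }s^TDs=s^TDt=0.\tag{9}$$

Then $F$ has a minimum on $X$.

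PROOF : Take $p$ and $Z$ from Theorem 1(i). By Corollary 2, the sublinear function $\ell(z)=p^TDz+h(z)$ is nonnegative on $Z$. Hence $W=\{z\in Z:\ell(z)=0\}$ is a convex cone. Choose $t$ in its relative interior. Since $Z$ is null, $(p+z,t)$ is a critical pair for every $z\in Z$. Define the finite convex function

$$g(z)=q(p)+p^TDz+h_t(p+z).$$

For $z\in Z$, the value $F(p+z+\lambda t)$ decreases to $g(z)$ as $\lambda\to\infty$. By (9), it equals $g(z)$ for large $\lambda$. So $\inf_Zg=f^*$, and it suffices to show that $g$ has a minimum on $Z$.

The recession function of $g$ is $g_\infty(s)=p^TDs+h_t(s)$. Let $s\in Z$ satisfy $g_\infty(s)\le0$. By (9), $s\in E(t)$, so $\ell(s+\lambda t)=g_\infty(s)\le0$ for some $\lambda\ge0$. Thus $s+\lambda t\in W$. Since $t$ is relatively interior to $W$, we have $t-\varepsilon(s+\lambda t)\in W$ for small $\varepsilon>0$. Hence $\mu t-s\in W$ for some real $\mu$. By (8),

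$$g_\infty(-s)=g_\infty(\mu t-s)\le\ell(\mu t-s)=0.$$

Therefore $g$ is constant along every direction of recession that it shares with the polyhedron $Z$. A closed proper convex function with this property attains its infimum on the polyhedron [18, Theorem 27.3].

In particular, the theorem of [16] becomes true when $h(t)\le0$ in (1) is replaced by the condition that $x^TDt+h(t)=0$ for some $x\in X$. It is true as stated when $q\ge0$ on $X$, for then every critical pair has $x^TDt\ge0$ and so $h(t)\le0$.

**Corollary 3**—Let $h$ be sublinear and $S\in R^{l\times n}$. Let $\varphi:R^l\to R$ be lower semicontinuous, with $\varphi(y)/\|y\|^2\to\infty$ as $\|y\|\to\infty$. Suppose that $H(x)=F(x)+\varphi(Sx)$ is bounded below on $X$. Then $\inf_XH=\inf_{p+Z}H$ for some $p\in X$ and some polyhedral null cone $Z\subset K\cap\ker S$. If (9) holds for the critical pairs with $St=0$, the infimum is attained.

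PROOF : Put $K_0=K\cap\ker S$. For $t\in K_0$, inequality (7) holds with $H$ in place of $F$. Hence $D$ is copositive on $K_0$. Moreover, if $t\in K_0$ and $t^TDt=0$, then $x^TDt+h(t)\ge0$ on $X$, and so $k^TDt\ge0$ for all $k\in K$.

Apply Lemma 1 to $S^TS$ on $K$. Every $k\in K$ becomes $k^0+k'$ with $k^0\in K_0$, $k'\in K$ and $\|k'\|\le c\|Sk\|$, where $c$ is a constant. Apply it next to $D$ on $K_0$, obtaining $k^0=z+w$. Since $z^TDk'\ge0$,

$$k^TDk\ge\gamma\|w\|^2-2\|D\|\,\|w\|\,\|k'\|-\|D\|\,\|k'\|^2\ge-c'\|Sk\|^2$$

for a constant $c'$. With $\rho=c'+1$, the matrix $\tilde D=D+\rho S^TS$ satisfies $k^T\tilde Dk\ge\|Sk\|^2$ on $K$.

Lemma 3 now applies to $\tilde D$ and $r(x)=\varphi(Sx)-\frac12\rho\|Sx\|^2$. The resulting cone $Z$ lies in $\ker S$, so it is null for $D$ as well. Finally, $\varphi(Sx)$ is constant on $p+Z$, and the last assertion follows from Theorem 2 applied to that polyhedron.

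For linear $h$, condition (9) always holds, and we recover Lemma 3.1 of [12].

Condition (9) is only sufficient on a given $X$. We next obtain an exact test for all the polyhedra in a cone. Call $h$ *tame* if, for all $s$ and $t$, the function $\varepsilon\mapsto h(t+\varepsilon s)$ is affine or strictly convex on some interval $(0,\delta)$. This is so if that function is real analytic on some such interval. Hence the following are tame:

- semialgebraic sublinear functions, including the support functions of compact semialgebraic sets;
- the functions $\|Sx\|_\nu$ with real $\nu\ge1$;
- finite sums of tame functions.

**Theorem 3**—Let $h$ be sublinear and let $Y$ be a closed convex cone, for instance $R^n$. Assume that (a) $h$ is tame, or (b) $D$ is positive semidefinite, or (c) $F$ is bounded below on $Y$. Then the following are equivalent.

(A) $F$ has a minimum on every nonempty polyhedron in $Y$ on which it is bounded below.

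(B) $F$ has a minimum on every closed half-line in $Y$ on which it is bounded below.

(C) $y\in E(t)$ whenever $y,t\in Y$, $t^TDt=0$ and $y^TDt+h(t)=0$.

The implications (A) $\Rightarrow$ (B) $\Leftrightarrow$ (C) need none of (a), (b), (c).

PROOF : Clearly (A) implies (B). Consider a half-line $y+\lambda t$ in $Y$. Unless both equations in (C) hold, $F$ tends to $+\infty$ or $-\infty$ along it. If both hold, then

$$F(y+\lambda t)=q(y)+h(y+\lambda t)-\lambda h(t)$$

is bounded and nonincreasing, and it has a minimum exactly when $y\in E(t)$. So (B) and (C) are equivalent.

Assume (C), and let $X\subset Y$ be a polyhedron on which $F$ is bounded below. Then $K\subset Y$. We verify (9) for a critical pair $(x,t)$. By (C), $x\in E(t)$. Let $s\in K$ with $s^TDs=s^TDt=0$.

*Case 1*—$h(t)=0$. Then (C) with $y=s$ gives $s\in E(t)$. This case always occurs under (b), because $Dt=0$. It also always occurs under (c). Indeed, (7) gives $\theta x^TDt+h(t)\ge0$ for all $\theta\ge0$, with equality at $\theta=1$, and this forces $h(t)=0$.

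*Case 2*—$h(t)\ne0$ and $h$ is tame. Suppose that $s\notin E(t)$. Put $t_\varepsilon=t+\varepsilon s$. Then $\omega(\varepsilon)=h(t_\varepsilon)$ is strictly convex on some interval $(0,\delta)$. The number

$$\theta_\varepsilon=-h(t_\varepsilon)/(x^TDt_\varepsilon)$$

equals $1$ at $\varepsilon=0$, so after shrinking $\delta$ it is positive on $(0,\delta)$. We have $t_\varepsilon\in Y$ and $t_\varepsilon^TDt_\varepsilon=s^TDt_\varepsilon=0$. Thus (C) applies to $t_\varepsilon$, both with $y=\theta_\varepsilon x$ and with $y=\theta_\varepsilon(x+s)$. It follows that

$$x,\ x+s\in E(t_\varepsilon)\qquad(0<\varepsilon<\delta).\tag{10}$$

Consider the convex function $\Phi(a,\tau)=h(t+as+\tau x)$ on $R^2$. By (10), it is affine on short segments issuing from $(\varepsilon,0)$ in the directions $(0,1)$ and $(1,1)$.

Let $\omega$ be differentiable at $\varepsilon$. Every subgradient of $\Phi$ at $(\varepsilon,0)$ then has first component $\omega'(\varepsilon)$. The one with the largest second component therefore gives the directional derivative in both directions. The corresponding affine minorant of $\Phi$ agrees with $\Phi$ on both segments. By convexity, it agrees with $\Phi$ on the triangle they span.

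In the interior of this triangle, $\partial\Phi/\partial a=\omega'(\varepsilon)$. As $\omega$ is strictly convex, different values of $\varepsilon$ give triangles with disjoint interiors. But $\omega$ is differentiable at uncountably many points, and the plane does not contain uncountably many disjoint nonempty open sets. Hence $s\in E(t)$.

Theorem 2 now gives (A).

**Corollary 4**—Let $h$ be any sublinear function. The functions $F(x)+c^Tx$, $c\in R^n$, all satisfy (A) with $Y=R^n$ if and only if $E(t)=R^n$ whenever $t^TDt=0$.

PROOF : Adding a linear function to $h$ does not change $E(t)$, so sufficiency follows from Theorem 2. For necessity, given $y$ and $t\ne0$ with $t^TDt=0$, choose $c$ with $y^TDt+h(t)+c^Tt=0$, and use (A) $\Rightarrow$ (C).

*Example 1*—Theorem 1(i) extends neither to nonpolyhedral sets nor to cubics. We use the classical discontinuity of $\|u\|^2/u_2$ at the origin (cf. [18, §10]). For $y,u\in R^2$ with $u_1^2\le u_2\le1$, let

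$$F(y,u)=u^Ty+u_2+\max\{0,\|y\|-y_2-1\}.$$

The last term is the restriction of a sublinear function to a plane $y_3=1$. The quadratic part vanishes on the recession cone of the feasible set.

For $u\ne0$, put $\theta=\|u\|^2/(2u_2)$ and $e=(0,1)^T$. Then $0<\theta\le(1+u_2)/2\le1$ and $\|u-\theta e\|=\theta$. Hence

$$F(y,u)\ge u_2-\theta+(u-\theta e)^Ty+\theta\|y\|\ge u_2-\theta,$$

with equality at $y=(\theta e-u)/u_2$. So $\min_yF\ge(u_2-1)/2$, with equality when $u_1^2=u_2>0$. For $u=0$ we have $\min_yF=0$.

The infimum is therefore $-1/2$. On any translated cone in the feasible set, $u$ is constant, so the infimum there exceeds $-1/2$. Substituting $u=(v,v^2)$ with $|v|\le1$ gives the same failure for a cubic plus a sublinear function on a polyhedron.

*Example 2*—Theorem 3 fails if none of (a), (b), (c) is assumed. Put

$$\sigma(a,b)=\sup_{j=1,2,\dots}(b/j-a/j^2).$$

This function is sublinear and nonnegative. It is positive when $b>0$, and when $b=0>a$. For $a>0$ it is at most $b^2/(4a)$. It is polyhedral near every point off the half-line $a\ge0$, $b=0$, since the terms tend to $0$ locally uniformly and are eventually negative near points with $b<0$. On $R^3$ take $q(x)=-x_1x_3$ and

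$$h(x)=x_1+\max\{\sigma(x_2,x_3),\ \sigma(x_1,x_2)-x_3,\ -2x_3\}.$$

Let $t_1t_3=0$, and suppose that $h$ is not polyhedral near $t$. Then one of the first two terms attains the maximum at $t$ and is not polyhedral near $t$.

- If it is the first, then $t_3=0$, $t_2\ge0$ and $\sigma(t_1,t_2)\le0$. So $t=(t_1,0,0)$ with $t_1\ge0$.
- If it is the second, then $t_2=0$ and $t_1\ge0$. Also $t_3=0$, since otherwise $t_1=0$ and this term, $-t_3$, is less than $\sigma(0,t_3)$ or $-2t_3$.

So (C) need only be checked for $t=(t_1,0,0)$ with $t_1>0$. There $y^TDt+h(t)=0$ means $y_3=1$. On that plane,

$$F(y)=\max\{\sigma(y_2,1),\ \sigma(y_1,y_2)-1\},$$

which equals $\sigma(y_2,1)$ for large $y_1$. Thus (B) and (C) hold with $Y=R^3$. Yet $F$ is positive on this plane and has infimum $0$ there, so (A) fails.

We conclude with the complementarity problem treated in [16], which asks for $x$ and $z$ such that

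$$x\ge0,\qquad z\ge0,\qquad z\in Dx+\partial h(x),\qquad x^Tz=0.\tag{CP}$$

**Theorem 4**—Let $h$ be sublinear and $F$ bounded below on the nonnegative orthant. Suppose that $x\in E(t)$ whenever $x\ge0$, $t\ge0$ and $t^TDt=x^TDt=h(t)=0$. Then (CP) is solvable.

PROOF : Let $x,t\ge0$ and $t^TDt=0$. Corollary 2 and (2) give $h(t)\ge0$ and $x^TDt\ge0$. The hypothesis is therefore condition (C) for the orthant. By case (c) of Theorem 3, $F$ has a minimal point $x^0$ there. For $y\ge0$ and $0<\varepsilon<1$,

$$0\le F(x^0+\varepsilon(y-x^0))-F(x^0)\le\varepsilon\{(y-x^0)^TDx^0+h(y)-h(x^0)\}+\varepsilon^2q(y-x^0).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we see that $x^0$ minimizes the convex function $y^TDx^0+h(y)$ on the orthant. By the optimality condition [18, Theorem 27.4], some $z\in Dx^0+\partial h(x^0)$ satisfies $z^T(y-x^0)\ge0$ for all $y\ge0$. Hence $z\ge0$ and $z^Tx^0=0$.

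Since $h(t)+h(-t)=0$ implies $E(t)=R^n$, Theorem 4 contains Theorem 2 of [16], which is thus unaffected by the counterexample in Section 1.
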